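\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}

\title{How many target labels are needed to test\\ general conditional shift?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under general conditional shift (GCS), a classifier trained on labelled source data can be corrected for an unlabelled target population. Lang and Liu asked how this assumption can be tested. Unlabelled data do not suffice, so we study how many labels must be requested from a pool of $n_Q$ target points in $[0,1]^d$. We consider two separated classes, a bounded density ratio, and bounded log-odds in a composite smoothness class with entropy exponent $p$ and local dimension $t<d$. Order $m_\eps=\eps^{-2-p}$ labels suffice to learn the target classifier from scratch. When both samples are at least of this order, we detect a violation of GCS of size $\eps$ with
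\[
\max\big\{\eps^{-2},\ m_\eps(m_\eps/n_Q)^{t/(d-t)}\big\}
\]
labels, up to logarithms, all requested in one batch. We prove a matching lower bound against fully sequential designs for additive and block-additive models with an unknown link, when the smoothness indices are at most one or the link is piecewise linear. The bounds match for every such pool if $p\le4(1-t/d)$, and for any $p$ and any fixed polynomial pool size once $d$ is large. In these models, testing with randomly chosen labels costs order $m_\eps$. Well-chosen labels are cheaper, but the pool they require suffers from the curse of dimensionality.
\end{abstract}

\section{Introduction}

Unsupervised transfer learning replaces target labels by an assumption that links the target population to a labelled source. If the assumption is correct, the source classifier can be adjusted using target features alone. If it is wrong, the adjusted classifier may be poor, and the features may give no sign of this. A user therefore needs to know what it costs to check the assumption. A check that takes as many target labels as training a new classifier cancels the saving that motivated the transfer. This paper studies that cost for the general conditional shift model of \citet{LL}, under the compositional structure that they use to avoid the curse of dimensionality.

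\subsection{Problem statement}

Let $X\in[0,1]^d$ and $Y\in\{0,1\}$, with joint law $P$ in the source and $Q$ in the target. We observe $n_P$ independent labelled points from $P$. We also observe the features of $n_Q$ independent points from $Q$, which we call the \emph{pool}. The two samples are independent.

\begin{assumption}[General conditional shift, GCS]\label{a:gcs}
There is a function $h$ such that $dQ_{X\mid Y=y}/dP_{X\mid Y=y}=h$ for both $y=0$ and $y=1$.
\end{assumption}

Label shift is the case $h=1$. We impose no smoothness on $h$. \citet{LL} construct a classifier under GCS whose rate depends only on the intrinsic dimension of the log-odds. In their data analysis they support GCS by comparing histograms built with target labels. They close by asking for a valid test based on labelled source data and unlabelled target data.

As posed, this question has a negative answer, apart from a boundary case (Proposition~\ref{p:id}). We therefore allow the test to request the labels of at most $m$ pool points. Each request may depend on all the data seen so far and on external randomness. We ask for the smallest $m$ with which a violation of size $\eps$ can be detected.

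\subsection{Our contributions}

Our results assume bounded log-odds, a bounded density ratio and separated classes (Assumption~\ref{a:model}). Two parameters describe the class of log-odds. The entropy exponent $p$ gives the estimation rate $n^{-1/(2+p)}$. The local dimension $t$ measures how fast the entropy decreases on small cubes. Put
\begin{equation}\label{e:law}
m_\eps=\eps^{-2-p},\qquad
\Lambda=\Lambda(\eps,n_Q)=\max\Big\{\eps^{-2},\ m_\eps\Big(\frac{m_\eps}{n_Q}\Big)^{t/(d-t)}\Big\}.
\end{equation}

\begin{enumerate}
\item We construct a test of GCS that uses $O(\Lambda\log^3(1/\eps))$ target labels when $n_P,n_Q\ge Cm_\eps$. It applies to every composite smoothness class whose intrinsic dimension is less than $d$. The labels are requested in one batch. They also estimate, within $O(\eps)$, the excess risk of the transferred classifier, whether or not GCS holds.

\item For the unknown-link models of Examples~\ref{x:gam} and~\ref{x:relu}, we show that $n_P,n_Q\gtrsim m_\eps$ is necessary. If the labelled points are chosen at random, order $m_\eps$ labels are necessary however large the two samples are. This many labels would suffice to discard the source and learn the target directly.

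\item Our main result is that, in the same models, no sequential design improves on $\Lambda$ by more than a logarithmic factor. This holds for all $n_Q\ge Cm_\eps$ if $p\le4(1-t/d)$. For larger $p$ it holds on a range of pool sizes that includes any fixed power of $1/\eps$ once $d$ is large. We also show that the threshold $4(1-t/d)$ cannot be raised in Example~\ref{x:gam} when the target features have a bounded density.

\item The lower bound uses two general tools. One bounds a Rademacher polynomial under sequential queries in terms of the number of monomials that the queries complete. The other counts parity checks simultaneously in all subsets of a random hypergraph.
\end{enumerate}

For instance, consider the generalized additive model with Lipschitz components, a Lipschitz link and $d\ge2$. Here $p=t=1$. For $n_P,n_Q\ge C\eps^{-3}$, the optimal number of labels is, up to logarithms,
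\[
\max\big\{\eps^{-2},\ \eps^{-3}(n_Q\eps^3)^{-1/(d-1)}\big\}.
\]
The exponent for learning this model is free of $d$. Yet to halve the second term above, the pool must grow by a factor of $2^{d-1}$.

\subsection{Related works}

GCS coincides with the invariant density ratio assumption of \citet{Tasche14,Tasche17}, and is a case of factorizable joint shift \citep{Tasche26}. Tasche showed that the estimator of \citet{Saerens} remains Fisher consistent under it, and that it can be fitted exactly to the target features. Proposition~\ref{p:id} restates this exact-fit property for testing, and we claim no novelty for it.

With randomly sampled target labels, our problem is related to conditional independence testing \citep{ShahPeters,NBW} and to nonparametric signal detection \citep{IS}. Recent work studies the target labels needed to calibrate prediction sets \citep{Han} and to compare an adapted classifier with a baseline \citep{Ariq}. Our benchmark is the unknown Bayes rule, and the choice of the labelled points is part of the problem.

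Testing with labels chosen from a pool was introduced by \citet{BBBY}; see also \citet{AHW}. Our upper bound combines two existing ideas. Fitting a model only near a few random points comes from \citet{BlumHu} and \citet{BBG}. Combining fits of different accuracies is multilevel Monte Carlo \citep{Giles}. We know of no earlier result that determines the trade-off between labels and pool size for noisy compositional models.

Our hard instance is a noisy planted parity, or rank-one sign tensor. For random labels its analysis is a standard second-moment calculation \citep[compare][]{MRZ}, whose terms are the even covers of \citet{FKO}. Lemma~\ref{l:adapt} is related to the Fourier growth bounds for decision trees of \citet{Tal} and \citet{SSW}, and to the martingale argument of \citet{GTW}. Those bounds involve the depth of the tree, whereas we need the number of monomials completed. Lemma~\ref{l:covers} is a random restriction estimate in the tradition of \citet{Bourgain} and \citet{RV}. Its entropy approximation step is of the kind used by \citet{Lee}.

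\subsection{Organization}

Section~\ref{s:set} identifies the quantity to be tested and gives the nonparametric setting. Section~\ref{s:method} constructs the test. Section~\ref{s:theory} states the upper and lower bounds, and Section~\ref{s:disc} lists what remains open. All proofs follow in the supplementary material.

\section{Identifiability and nonparametric testing}\label{s:set}

\subsection{Notation}

Write $\eta_P(x)=P(Y=1\mid X=x)$, $\phi_P=\log\{\eta_P/(1-\eta_P)\}$ and $\pi_P=P(Y=1)$, and likewise for $Q$. The feature marginals are $P_X$ and $Q_X$. The excess risk of a classifier $f$ is
\[
\mathcal E_Q(f)=Q\{f(X)\ne Y\}-\E_Q\min\{\eta_Q(X),1-\eta_Q(X)\}.
\]
We write $[k]=\{1,\dots,k\}$ and $L=\log(1/\eps)$. The class $\mathcal H_k^\theta(M)$ consists of the functions of $k$ variables whose H\"older norm of order $\theta$ is at most $M$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and on the constants in the assumptions. They never depend on $\eps,n_P,n_Q$ or $m$.

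\subsection{Identifiability}

Let $\F$ be a known class of measurable functions on $[0,1]^d$, bounded in absolute value by $M$. Fix $\tilde c\ge1$ and $\lambda>0$.

\begin{assumption}\label{a:model}
(i) $\phi_P,\phi_Q\in\F$. (ii) $Q_X\ll P_X$ and $dQ_X/dP_X\le\tilde c$. (iii) $\E_Q\{\eta_P(X)-\pi_P\}^2\ge\lambda$.
\end{assumption}

Let $r=\eu^{\phi_P}(1-\pi_P)/\pi_P$ be the likelihood ratio of the two source classes. Define
\begin{equation}\label{e:pop}
\pi^\circ=\operatorname*{argmax}_{\pi\in[0,1]}\E_Q\log\{\pi r(X)+1-\pi\},
\qquad
\eta^\circ=\frac{\pi^\circ r}{\pi^\circ r+1-\pi^\circ}.
\end{equation}
The maximizer is unique by (iii). These are the population versions of the estimators of \citet{LL}, and they depend only on $(P,Q_X)$. We measure the violation of GCS by
\[
\Delta=\E_Q|\eta_Q(X)-\eta^\circ(X)|.
\]
The transferred classifier $f^\circ=1\{\eta^\circ\ge1/2\}$ satisfies $\mathcal E_Q(f^\circ)\le2\Delta$, by the usual plug-in inequality.

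\begin{proposition}\label{p:id}
Under Assumption~\ref{a:model}, GCS holds if and only if $\Delta=0$. If $0<\pi^\circ<1$, there is a target law $Q^\circ$ with marginal $Q_X$ such that $(P,Q^\circ)$ satisfies GCS. In that case, a test that uses no target labels and has level $\alpha$ under every GCS pair has power at most $\alpha$ at $(P,Q)$.
\end{proposition}

\begin{definition}
A test is \emph{valid at resolution $\eps$} if it distinguishes $H_0:\Delta=0$ from $H_1:\Delta\ge\eps$ with both error probabilities at most $1/4$, uniformly under Assumption~\ref{a:model}. The smallest label budget of a valid test is $m^\star=m^\star(\eps,n_P,n_Q)$. It is infinite if no valid test exists.
\end{definition}

\subsection{Nonparametric setting for testing}

When $1/w$ is an integer, partition $[0,1]^d$ into $w^{-d}$ cubes of side $w$. For a cube $I$, let $\mathcal N_I(\delta)\subset\F$ be a smallest $\delta$-net of $\F$ in the supremum norm on $I$. The \emph{local entropy} is
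\[
\Ent(w,\delta)=1+\max_I\log|\mathcal N_I(\delta)|.
\]

\begin{assumption}\label{a:ent}
There are $A,p>0$ and $0<t<d$ such that $\Ent(w,\delta)\le A\{w^t\delta^{-p}+\log(1/\delta)\}$ for all $w$ and all $\delta\le1/2$.
\end{assumption}

Recall the composite smoothness classes of \citet{SH}. Their members have the form $g_q\circ\dots\circ g_0$, where the $g_i$ map between cubes of fixed dimensions with coordinates bounded by $M$. Each component of $g_i$ depends on at most $\tilde k_i$ coordinates and belongs to $\mathcal H_{\tilde k_i}^{\theta_i}(M)$. Put
\[
\tilde\theta_i=\theta_i\prod_{j>i}(\theta_j\wedge1),\qquad b_i=\prod_{j<i}(\theta_j\wedge1).
\]

\begin{lemma}\label{l:ent}
Every composite smoothness class satisfies the inequality of Assumption~\ref{a:ent} with $p=\max_i\tilde k_i/\tilde\theta_i$ and $t=p\min_ib_i\tilde\theta_i$.
\end{lemma}

With this $p$, the rate $\gamma_n$ of \citet{LL} equals $n^{-1/(2+p)}$. If $i^\star$ attains the maximum, then $t\le\tilde k_{i^\star}$, which is their intrinsic dimension. Thus $t<d$ whenever the intrinsic dimension is less than $d$.

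For the lower bounds, $\F$ must allow its low-dimensional parts to interact. For integers $D,K$, a sign array $\sigma\in\{-1,1\}^{[D]\times[K]}$ and a \emph{cell} $v\in[K]^D$, write
\[
\chi_v(\sigma)=\prod_{j=1}^D\sigma_{j,v(j)}.
\]

\begin{assumption}\label{a:par}
We have $d=Dt$ for integers $t\ge1$ and $D\ge2$. There are $p,c_0>0$ with the following property. For all small $b>0$ there are $K\asymp b^{-p}$ disjoint congruent cubes $B_1,\dots,B_K\subset[0,1/2]^t$, of total volume $\asymp1$, and functions $\phi_0$ and $\phi_\sigma$ in $\F$, one for each $\sigma$, such that
\[
\phi_0=0\ \text{ and }\ \phi_\sigma=b\chi_v(\sigma)\ \text{ on }B_{v(1)}\times\dots\times B_{v(D)},
\qquad \phi_0=\phi_\sigma=c_0\ \text{ on }[3/4,1]^d.
\]
The constant $\lambda$ is sufficiently small in terms of $c_0$.
\end{assumption}

In the next two examples $d=Dt$ with $D\ge2$. The vector $x$ is split into blocks $x_{[1]},\dots,x_{[D]}$ of length $t$, and $\F$ consists of the functions
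\begin{equation}\label{e:gam}
\phi(x)=G\{f_1(x_{[1]})+\dots+f_D(x_{[D]})\},\qquad f_j\in\mathcal H_t^{\theta}(M),
\end{equation}
with an unknown link $G$ on $[-DM,DM]$.

\begin{example}[H\"older link]\label{x:gam}
Let $G\in\mathcal H_1^{\vartheta}(M)$ with $\theta,\vartheta\in(0,1]$, and put $p=t/(\theta\vartheta)$. The case $t=1$ is the generalized additive model of \citet{HM}, which is Example~1 of \citet{LL}.
\end{example}

\begin{example}[ReLU link]\label{x:relu}
Let $\theta>0$ be arbitrary, and put $p=t/\theta$. Let $G$ be $M$-Lipschitz, bounded by $M$, and piecewise linear with at most $k_0$ pieces, where $k_0\ge2D+7$ is fixed. Thus $G$ is a ReLU network of fixed size.
\end{example}

\begin{lemma}\label{l:ex}
For small enough $\lambda$, both examples satisfy Assumptions~\ref{a:ent} and~\ref{a:par} with the stated $(p,t)$. For a H\"older link, Assumption~\ref{a:par} holds with $p=t/(\theta\vartheta)$ for all $\theta,\vartheta>0$.
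\end{lemma}

\section{Testing with selected target labels}\label{s:method}

The test has two tuning parameters, an accuracy $\delta\le1/2$ and a side length $w$. We use half of the pool to estimate $\eta^\circ$. We use the other half, of size $N=\lfloor n_Q/2\rfloor$, to compare this estimate with $\eta_Q$. Least squares over a set of log-odds will mean least squares over the corresponding probabilities.

\subsection{Estimator of $\eta^\circ$}

Estimate $\eta_P$ by least squares over $\mathcal N_{[0,1]^d}(\delta)$. Estimate $\pi_P$ by the source label frequency, truncated so that its log-odds lies in $[-M,M]$. These give an estimate $\hat r$ of $r$. In \eqref{e:pop}, replace $r$ by $\hat r$ and $\E_Q$ by the average over the first half of the pool. Call the results $\hat\pi$ and $\hat\eta^\circ$. This is the pseudo-likelihood procedure of \citet{LL}, with a net in place of their network.

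\subsection{Local fits and the choice of labels}

Let $\Psi:[0,1]^d\times[0,1]\to[0,1]$ be $2$-Lipschitz in its second argument. We estimate $\tau=\E_Q\Psi\{X,\eta_Q(X)\}$. Put
\[
J=\lceil\log_2(1/\delta)\rceil,\qquad M_j=(J+1)4^{J-j},\qquad m_j=\lceil4^j\Ent(w,\delta)\rceil\qquad(0\le j\le J).
\]
From the $N$ points, set aside disjoint groups of \emph{probes} $X_{j,1},\dots,X_{j,M_j}$, one group for each $j$. The other points are \emph{reference points}.

On a cube $I$, let $\hat\eta_j$ be the least squares fit over $\mathcal N_I(\delta)$ to the first $m_j$ reference points in $I$. If there are fewer, use them all. If there are none, set $\hat\eta_j=1/2$. With the convention $\Psi\{x,\hat\eta_{-1}(x)\}=0$, define
\begin{equation}\label{e:mlmc}
\hat\tau=\sum_{j=0}^J\frac1{M_j}\sum_{i=1}^{M_j}
\big[\Psi\{X_{j,i},\hat\eta_j(X_{j,i})\}-\Psi\{X_{j,i},\hat\eta_{j-1}(X_{j,i})\}\big].
\end{equation}
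The fits are evaluated only at the probes. For each probe of level $j$, we therefore request at most $m_j$ labels, all from its own cube. The design visits many cubes with few labels and a few cubes with many labels. It depends neither on the labels nor on $\Psi$.

\subsection{The proposed test}

Let $\hat\Delta$ be \eqref{e:mlmc} with $\Psi(x,z)=|z-\hat\eta^\circ(x)|$. We reject GCS if $\hat\Delta\ge\eps/2$. For a classifier $f$, the choice $\Psi(x,z)=[\{1-2f(x)\}(2z-1)]_+$ gives an estimate of $\mathcal E_Q(f)$ from the same labels.

\section{Asymptotics}\label{s:theory}

In every statement involving $\eps$, we assume that $\eps$ is below a sufficiently small constant.

\subsection{Error bounds for the proposed test}

\begin{theorem}\label{t:est}
Let $\phi_Q\in\F$ and let $Q_X$ be arbitrary. Suppose that $Nw^d\ge\delta^{-2}\Ent(w,\delta)$ and $N\ge3(J+1)4^J$. Then $\E(\hat\tau-\tau)^2\le C\delta^2$, and $\hat\tau$ uses at most $C\delta^{-2}\Ent(w,\delta)\log^2(1/\delta)$ labels. Here $C$ is universal.
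\end{theorem}

Smaller cubes need fewer labels, but the pool must contain enough points in a typical cube. Taking $w$ as small as the pool allows gives the next result.

\begin{theorem}\label{t:up}
Suppose that Assumptions~\ref{a:model} and~\ref{a:ent} hold and that $n_P,n_Q\ge Cm_\eps$. For suitable $\delta\asymp\eps$ and $w$, the proposed test is valid at resolution $\eps$ and uses at most $CL^3\Lambda$ labels. The same labels estimate $\mathcal E_Q(1\{\hat\eta^\circ\ge1/2\})$ with mean absolute error $O(\eps)$.
\end{theorem}

\subsection{Minimax optimality of the proposed test}

We first show that the conditions on the sample sizes are necessary, and that random labels give no saving.

\begin{theorem}\label{t:pass}
Under Assumption~\ref{a:par}, $m^\star=\infty$ if $n_P\le cm_\eps$ or $n_Q\le cm_\eps$. For any $n_P$ and $n_Q$, a valid test that labels the first $m$ pool points must have $m\ge cm_\eps$.
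\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{t:low}
Suppose that Assumption~\ref{a:par} holds and that $n_Q\ge m_\eps$. For every $n_P$,
\begin{equation}\label{e:low1}
m^\star\ge cL^{-9}\min\{\Lambda,\eps^{-4}\}.
\end{equation}
Moreover, $m^\star\ge cL^{-9}\Lambda$ if
\begin{equation}\label{e:range}
D\ge3\quad\text{and}\quad n_Q\le m_\eps\,\eps^{-2(D-1)(D-2)/D}.
\end{equation}
Both bounds remain true if $P$ and $Q_X$ are known, $P_X=Q_X$ has a density bounded by $C$, and the alternative is restricted to $\mathcal E_Q(f^\circ)\ge2\eps$.
\end{theorem}

The last restriction shows that the bounds also apply to detecting only those violations that harm classification.

\begin{coro}\label{c:main}
Suppose that Assumptions~\ref{a:ent} and~\ref{a:par} hold with the same $(p,t)$, and that $n_P,n_Q\ge Cm_\eps$. If $p\le4(1-t/d)$, or $\Lambda\le\eps^{-4}$, or \eqref{e:range} holds, then
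\[
cL^{-9}\Lambda(\eps,n_Q)\le m^\star(\eps,n_P,n_Q)\le CL^3\Lambda(\eps,n_Q).
\]
In particular, one batch of labels is optimal up to logarithms.
\end{coro}

Since $2(D-1)(D-2)/D\ge2D-6$, condition \eqref{e:range} covers any fixed polynomial pool size when $d$ is large.

\begin{remark}
We have $\Lambda=\eps^{-2}$ exactly when $n_Q\ge\eps^{-2-pd/t}$. By \eqref{e:low1}, a budget of $\eps^{-2}$ up to logarithms requires a pool of this size up to logarithms, for every $p$. By Lemma~\ref{l:ex}, this conclusion also applies to generalized additive models of arbitrary smoothness $\theta,\vartheta$. There the pool must have at least $\eps^{-2-d/(\theta\vartheta)}$ points, up to logarithms. No fixed amount of smoothness removes the dependence on $d$.
\end{remark}

The term $\eps^{-4}$ in \eqref{e:low1} corresponds to a different design, which labels pairs of nearly identical points.

\begin{proposition}\label{p:pair}
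In addition to Assumptions~\ref{a:model} and~\ref{a:ent}, suppose that $\F$ is bounded in the H\"older norm of order $\beta=t/p\le1$. Restrict $Q_X$ to have a density bounded by a constant $B$. If $n_P\ge Cm_\eps$ and $n_Q\ge C\eps^{-2-d/(2\beta)}$, there is a valid test with $O(\eps^{-4})$ labels.
\end{proposition}

At $n_Q\asymp\eps^{-2-d/(2\beta)}$ and $D\ge2$, we have $\Lambda\asymp\eps^{-2-pD/(2D-2)}$. This is polynomially larger than $\eps^{-4}$ exactly when $p>4(1-t/d)$. Hence, in Example~\ref{x:gam} with a sufficiently large density bound $B$, formula \eqref{e:law} is correct for all pool sizes if and only if $p\le4(1-t/d)$.

\section{Discussion}\label{s:disc}

For classification under GCS, the pool serves only to estimate a class proportion. For testing GCS it has a second use: it supplies clusters of similar points, on which the unknown log-odds is a simpler function. Corollary~\ref{c:main} shows that, in its range, no sequential design gains more from the pool than these clusters provide.

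Several questions remain. When $p>4(1-t/d)$, we have not determined $m^\star$ for intermediate pool sizes. For links smoother than Lipschitz, our bounds do not match in general. We have treated two classes only, and the logarithmic factors are unlikely to be sharp. Finally, least squares over a net is not computationally efficient, and our results concern only the numbers of observations and labels.

\appendix
\section*{Supplementary information}

\section{Proofs for Section~\ref{s:set}}

\begin{proof}[Proof of Proposition~\ref{p:id}]
Let $\eta_\pi=\pi r/(\pi r+1-\pi)$. The objective in \eqref{e:pop} has derivative
\[
U(\pi)=\E_Q\frac{r-1}{\pi r+1-\pi},\qquad\text{and}\qquad \E_Q\eta_\pi-\pi=\pi(1-\pi)U(\pi).
\]
Under GCS, Bayes' formula gives $\eta_Q=\eta_{\pi_Q}$, and $0<\pi_Q<1$. Hence $U(\pi_Q)=0$, so $\pi^\circ=\pi_Q$ and $\Delta=0$.

Suppose that $0<\pi^\circ<1$. Let $Q^\circ$ have marginal $Q_X$ and regression function $\eta^\circ$. Since $U(\pi^\circ)=0$, its class proportion is $\pi^\circ$. Therefore
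\[
dQ^\circ_{X\mid Y=1}/dQ^\circ_{X\mid Y=0}=r=dP_{X\mid Y=1}/dP_{X\mid Y=0}.
\]
Thus GCS holds with $h=dQ^\circ_{X\mid Y=0}/dP_{X\mid Y=0}$, which exists by Assumption~\ref{a:model}. Without target labels, $(P,Q)$ and $(P,Q^\circ)$ generate data with the same law. Finally, if $\Delta=0$, then $0<\eta_Q<1$ forces $0<\pi^\circ<1$, and $Q=Q^\circ$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ent}]
The unit H\"older ball of order $\theta$ on $[0,1]^k$ has supremum-norm entropy $O(1+\delta^{-k/\theta})$ \citep{KT}. On a cube of side $u\lesssim1$, subtract the Taylor polynomial at the centre and rescale to the unit cube. The remainder has norm $O(u^\theta)$. Hence the entropy of $\mathcal H_k^\theta(M)$ on this cube is
\begin{equation}\label{e:kt}
O\{u^k\delta^{-k/\theta}+\log(1/\delta)\}.
\end{equation}

By Whitney's theorem, we may extend all components to the whole space with comparable norms. Put $\delta_i=\delta^{\theta_i/\tilde\theta_i}$ and $u_i=C(w^{b_i}+\delta_i^{1/\theta_i})$. As $x$ ranges over a cube $I$ of side $w$, the input of $g_i$ ranges over a set of diameter at most $u_i$. This set lies in a box of side $2u_i$ with corners on the grid of mesh $u_i$. There are $\delta^{-O(1)}$ relevant boxes.

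Classify the functions in $\F$ by recording, for each $i$, this box, the coordinates used by each component, and an element of a $\delta_i$-net for each component on the box. Since $\delta_{i-1}^{\theta_i\wedge1}=\delta_i$, induction shows that two functions with the same record have $i$th layer outputs within $O(\delta_i)$ on $I$. They therefore differ by $O(\delta)$ on $I$. By \eqref{e:kt}, the logarithm of the number of records is at most a constant times
\[
\log(1/\delta)+\sum_i\big(w^{b_i\tilde\theta_i}/\delta\big)^{\tilde k_i/\tilde\theta_i}
\lesssim\log(1/\delta)+(w^{t/p}/\delta)^p.
\]
Rescaling $\delta$ by a constant completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ex}]
In Example~\ref{x:gam}, Assumption~\ref{a:ent} follows from Lemma~\ref{l:ent}, with the sum treated as a layer of arbitrarily high smoothness. In Example~\ref{x:relu}, it follows from \eqref{e:kt}, because the links are Lipschitz and have entropy $O(\log(1/\delta))$.

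For Assumption~\ref{a:par}, let $\theta,\vartheta>0$ be arbitrary, with $\vartheta=1$ in Example~\ref{x:relu}. Put $u=(b/c)^{1/\vartheta}$. Divide $[0,1/2]^t$ into $K\asymp b^{-t/(\theta\vartheta)}$ equal cubes of side at least $(u/c)^{1/\theta}$. Let $B_i$ be the cube concentric with the $i$th one and of half its side.

Using one smooth bump in each cube, construct $f_j$ equal to $u\sigma_{j,i}$ on $B_i$ and to zero outside $[0,1/2]^t$. Add to $f_1$ a fixed smooth function that vanishes on $[0,1/2]^t$ and equals a small constant $c_1$ on $[3/4,1]^t$. Set
\[
G(z)=b\sum_{i=0}^D(-1)^i\psi\{z/u-(D-2i)\}+c_0\psi(2z/c_1-2),
\]
where $\psi$ is supported on $[-1,1]$ and $\psi(0)=1$. Take $\psi$ smooth for a H\"older link. Take $\psi(z)=(1-|z|)_+$ for a ReLU link, so that $G$ has at most $2D+7$ pieces. All norm constraints hold if $c,c_1,c_0$ are small enough.

On the product cube indexed by $v$, the sum in \eqref{e:gam} is $(D-2i)u$, where $i$ is the number of negative signs among the $\sigma_{j,v(j)}$. On $[3/4,1]^d$ the sum is $c_1$. This gives $\phi_\sigma$ once $(D+1)u<c_1/2$. Deleting the first sum from $G$ gives $\phi_0$.
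\end{proof}

\section{Proofs of the upper bounds}

We use the following standard inequality \citep[Theorem~7.1]{GKKW}. Let $\hat\eta$ be the least squares fit over a finite set $\mathcal N$ of $[0,1]$-valued functions, based on $n\ge1$ independent observations with responses in $[0,1]$ and regression function $\eta$. In the $L^2$ norm of the design law,
\begin{equation}\label{e:ls}
\E\|\hat\eta-\eta\|^2\le2\min_{f\in\mathcal N}\|f-\eta\|^2+C(1+\log|\mathcal N|)/n.
\end{equation}

\begin{lemma}\label{l:plug}
Under Assumptions~\ref{a:model} and~\ref{a:ent}, if $n_P\ge\delta^{-2-p}$ and $n_Q\ge\delta^{-2}$, then $\E\|\hat\eta^\circ-\eta^\circ\|_{L^2(Q_X)}\lesssim\delta$.
\end{lemma}

\begin{proof}
Both $r$ and $\hat r$ take values in $[\eu^{-2M},\eu^{2M}]$. By \eqref{e:ls} and the bound on the density ratio, $\E\|\hat r-r\|_{L^2(Q_X)}\lesssim\delta$.

Since $|r-1|\ge|\eta_P-\pi_P|$, we have $-U'\ge\lambda\eu^{-4M}$ on $[0,1]$. Let $\hat U$ be the derivative of the empirical objective. Optimality gives $\hat U(\hat\pi)(\hat\pi-\pi^\circ)\ge0\ge U(\pi^\circ)(\hat\pi-\pi^\circ)$. Hence
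\[
\lambda\eu^{-4M}|\hat\pi-\pi^\circ|\le\sup_\pi|\hat U-U|\le|\hat U(0)-U(0)|+\int_0^1|\hat U'-U'|\,d\pi .
\]
The integrands that define $U$ and $U'$ are bounded and Lipschitz in $r$, uniformly in $\pi$. The right side therefore has expectation $O(\delta+n_Q^{-1/2})$. Finally, $\eta^\circ$ is Lipschitz in $(r,\pi^\circ)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:est}]
There are at most $\frac43(J+1)4^J\le N/2$ probes, so there are at least $N/2$ reference points. Regard all their labels as drawn in advance. Then each $\hat\eta_j$ is defined everywhere and is independent of the probes.

Let $n_I$ be the number of reference points in a cube $I$ with $Q_X(I)>0$. It is binomial, so $\E(n_I+1)^{-1}\le2/\{NQ_X(I)\}$. Apply \eqref{e:ls} conditionally on which points fall in $I$, and sum over $I$. For $j\le J$,
\begin{align*}
\E\|\hat\eta_j-\eta_Q\|_{L^2(Q_X)}^2
&\lesssim\sum_IQ_X(I)\Big[\delta^2+\Ent(w,\delta)\Big\{\frac1{m_j}+\E\frac1{n_I+1}\Big\}\Big]\\
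&\lesssim\delta^2+4^{-j}+\frac{\Ent(w,\delta)}{Nw^d}\lesssim4^{-j}.
\end{align*}
Given the reference data, the mean of \eqref{e:mlmc} telescopes to $\int\Psi\{x,\hat\eta_J(x)\}\,dQ_X$. Its mean squared distance from $\tau$ is $O(4^{-J})$. The probes are independent, so the expected conditional variance is $O(\sum_j4^{-j}/M_j)=O(4^{-J})$. The number of labels is at most $\sum_jM_jm_j\le2(J+1)^24^J\Ent(w,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Let $\delta=c\eps$ and
\[
w_0=\max\big\{(2A\delta^{-2-p}/N)^{1/(d-t)},\ (\delta^p\log(1/\delta))^{1/t}\big\}.
\]
For large $C$ and small $\eps$, we have $w_0\le1$. Take $w=1/\lfloor1/w_0\rfloor\in[w_0,2w_0]$. Then
\[
\Ent(w,\delta)\le2Aw^t\delta^{-p}\le Nw^d\delta^2 .
\]
The other conditions of Theorem~\ref{t:est} and Lemma~\ref{l:plug} also hold. Apply Theorem~\ref{t:est} conditionally on $\hat\eta^\circ$. It gives the claim about the excess risk and, with Lemma~\ref{l:plug}, the bound $\E|\hat\Delta-\Delta|\lesssim\delta$. Markov's inequality proves validity when $c$ is small. The number of labels is $O(L^2\delta^{-2-p}w^t)=O(L^3\Lambda)$.
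\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pair}]
Choose $w\asymp\eps^{1/\beta}$ so that $\eta_Q-\eta^\circ$ oscillates by at most $\eps/4$ on each cube. By Lemma~\ref{l:plug}, we may arrange that $\|\hat\eta^\circ-\eta^\circ\|_{L^2(Q_X)}\le\eps/(8\sqrt B)$ with probability at least $0.95$. Condition on such an estimate, and put
\[
V=\sum_I\Big\{\int_I(\eta_Q-\hat\eta^\circ)\,dQ_X\Big\}^2,\qquad V_0=\eps^2w^d.
\]
By the Cauchy--Schwarz inequality, $V\le V_0/64$ under $H_0$, and $V\ge w^d(\eps-\eps/4-\eps/8)^2\ge V_0/4$ under $H_1$.

Take $n=\lceil C_1\eps^{-2}w^{-d/2}\rceil$ unused pool points. Let $\hat V$ be the average, over all pairs $i<j$, of
\[
1\{X_i,X_j\text{ lie in the same cube}\}\{Y_i-\hat\eta^\circ(X_i)\}\{Y_j-\hat\eta^\circ(X_j)\}.
\]
This U-statistic has mean $V$. Its variance is at most a constant times
\[
Bw^d(V/n+1/n^2)\lesssim(VV_0+V_0^2)/C_1.
\]
For large $C_1$, rejecting when $\hat V\ge V_0/8$ errs with probability at most $0.1$. Only points that share a cube need labels. Their expected number is at most $Bn^2w^d=O(\eps^{-4})$. Stop without labelling if their number exceeds twenty times this bound. This adds at most $0.05$ to the error probability.
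\end{proof}

\section{Proofs of the lower bounds}

\subsection{Polynomials under sequential queries}

Let $y_1,\dots,y_N$ be independent uniform signs. A deterministic rule selects distinct indices $i_1,\dots,i_m$, where $i_s$ depends on $y_{i_1},\dots,y_{i_{s-1}}$. Put $S_s=\{i_1,\dots,i_s\}$. For a family $\T$ of $k$-element subsets of $[N]$, define
\[
Z_\T(s)=\sum_{T\in\T,\ T\subset S_s}\ \prod_{i\in T}y_i,\qquad
n_\T(s)=\#\{T\in\T:T\subset S_s\},\qquad
R_\T=\max_{0\le s\le m}\frac{|Z_\T(s)|}{\sqrt{n_\T(s)}},
\]
with $0/0=0$.

\begin{lemma}\label{l:adapt}
Let $\kappa=\max\{2,\log N\}$. For every such rule and family, $\|R_\T\|_\kappa\le(11\kappa)^k$.
\end{lemma}

\begin{proof}
The square function inequality of \citet{Burk} and Doob's inequality give, for $\kappa\ge2$ and every real martingale $Z$ started at zero,
\begin{equation}\label{e:bdg}
\big\|\max_s|Z(s)|\big\|_\kappa\le\kappa\Big\|\Big[\sum_s\{Z(s)-Z(s-1)\}^2\Big]^{1/2}\Big\|_\kappa .
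\end{equation}
We use induction on $k$. For $k=0$ we have $R_\T\le1$. For $k\ge1$, let $\T_i=\{T\setminus\{i\}:i\in T\in\T\}$ and $R^*=\max_iR_{\T_i}$. By induction, $\|R^*\|_\kappa\le N^{1/\kappa}(11\kappa)^{k-1}$. We have
\[
Z_\T(s)-Z_\T(s-1)=y_{i_s}Z_{\T_{i_s}}(s-1),\qquad
n_\T(s)-n_\T(s-1)=n_{\T_{i_s}}(s-1).
\]
Thus each squared increment of $Z_\T$ is at most $(R^*)^2$ times the increment of $n_\T$.

The count $n_\T(s)$ is known before $y_{i_s}$ is revealed. For $j\in[N]$, the process
\[
Z^j(s)=\sum_{u\le s}1\{n_\T(u)<2^j\}\{Z_\T(u)-Z_\T(u-1)\}
\]
is therefore a martingale. Its squared increments sum to at most $2^j(R^*)^2$. If $2^{j-1}\le n_\T(s)<2^j$, then $Z_\T(s)=Z^j(s)$. Since $n_\T<2^N$,
\[
R_\T\le\max_{j\in[N]}2^{-(j-1)/2}\max_s|Z^j(s)|.
\]
By \eqref{e:bdg},
\[
\|R_\T\|_\kappa\le\sqrt2\,\kappa N^{1/\kappa}\|R^*\|_\kappa\le\sqrt2\,\eu^2\kappa(11\kappa)^{k-1}\le(11\kappa)^k.\qedhere
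\]
\end{proof}

\subsection{Even covers in all subsets of the pool}

Let $v_1,\dots,v_N$ be independent and uniform on $[K]^D$, where $D\ge2$. Call $T\subset[N]$ an \emph{even cover} if $\prod_{i\in T}\chi_{v_i}\equiv1$. Otherwise this product has mean zero when $\sigma$ is uniform. Let $E_k(S)$ be the number of even covers of size $k$ contained in $S$.

A fixed set of size $k$ is an even cover with probability
\[
\Big\{\E\Big(K^{-1}\sum_{i=1}^K\sigma_{1,i}\Big)^k\Big\}^D\le\min\{1,k/K\}^{Dk/2},
\]
by Khintchine's inequality. Hence
\begin{equation}\label{e:first}
\{\E E_k([N])\}^{1/k}\le\frac{\eu N}{k}\min\{1,k/K\}^{D/2}\le\frac{\eu N}{K}.
\end{equation}
The test chooses $S$ after seeing the pool, so we also need a bound that is uniform in $S$.

\begin{lemma}\label{l:covers}
Put $\rho=N/K^D$ and $\ell=\log(2K^D+1)$. With probability at least $0.98$, for all $k,m\ge1$ and all $S\subset[N]$ with $|S|\le m$,
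\[
E_k(S)^{1/k}\le C\Big[\rho^{1/D}m^{1-1/D}
+\min\Big\{(m\ell)^{1/2},\ (m\ell)^{\frac{D-2}{2D-2}}(NK^{-D/2})^{\frac1{D-1}}\Big\}\Big].
\]
The constant depends only on $D$.
\end{lemma}

\begin{proof}
For a law $\nu$ on sign arrays, write $\nu(v)=\E_\nu\chi_v$. For an integer $s\ge1$, let $\mathcal V_s$ consist of the uniform laws on sets of sign arrays that have uniform probability at least $\eu^{-s}$.

\emph{Step 1: total correlation.}
We use Bonami's inequality: $\|g\|_a\le(a-1)^{D/2}\|g\|_2$ for $a\ge2$ and every polynomial $g$ of degree $D$ in independent uniform signs \citep[Theorem~9.21]{OD}. Take $\nu\in\mathcal V_s$ and $g=\sum_v\nu(v)\chi_v$. By H\"older's inequality,
\[
\|g\|_2^2=\E_\nu g\le\eu\|g\|_{s+1}\le\eu s^{D/2}\|g\|_2.
\]
Thus
\begin{equation}\label{e:level}
\sum_v\nu(v)^2\le\eu^2s^D.
\end{equation}

\emph{Step 2: a small family of approximations.}
Fix $\delta=2^{-j}$ with $j\ge0$, and let $\mu$ initially be the uniform law. Suppose that $\zeta\{\nu(v)-\mu(v)\}>\delta$ for some cell $v$ and sign $\zeta$. Multiply $\mu$ by $\exp(\delta\zeta\chi_v)$ and normalize. By Hoeffding's lemma, this changes $\mathrm{KL}(\nu\|\mu)$ by
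\[
-\delta\zeta\nu(v)+\log\E_\mu\exp(\delta\zeta\chi_v)
\le-\delta\zeta\{\nu(v)-\mu(v)\}+\delta^2/2<-\delta^2/2.
\]
The initial divergence is at most $s$. After at most $2s/\delta^2$ updates we therefore have $\max_v|\nu(v)-\mu(v)|\le\delta$.

The final $\mu$ is determined by the sequence of pairs $(v,\zeta)$. It lies in a family $\mathcal M_{s,j}$ of size at most $\exp(2\ell s4^j)$, which does not depend on the pool. The set $\mathcal B_\mu=\{v:\mu(v)>2\delta\}$ satisfies
\[
\{v:\nu(v)>3\delta\}\subset\mathcal B_\mu\subset\{v:\nu(v)>\delta\}.
\]
By \eqref{e:level}, $|\mathcal B_\mu|\le\eu^2s^D4^j$.

\emph{Step 3: restriction to the pool.}
For a fixed set $\mathcal B$ of cells, the number of $i$ with $v_i\in\mathcal B$ is binomial with mean $\rho|\mathcal B|$. By Chernoff's bound, it exceeds $2\rho|\mathcal B|+x$ with probability at most $\eu^{-x}$. Take $x=(2\ell+6)s4^j$ and a union bound over all $s$, $j$ and $\mu\in\mathcal M_{s,j}$. The total failure probability is at most $\sum_{s,j}\exp(-6s4^j)<0.01$.

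Work outside this failure event, and put $\Gamma_s=2\eu^2\rho s^D+(2\ell+6)s$. Given $u\in(0,1]$, choose $j$ with $3\cdot2^{-j}\le u<6\cdot2^{-j}$. For every $s$ and every $\nu\in\mathcal V_s$, we obtain
\[
\#\{i:\nu(v_i)>u\}\le36\Gamma_s/u^2 .
\]
Consequently, whenever $|S|\le m$,
\begin{equation}\label{e:corr}
\sum_{i\in S}\nu(v_i)\le\int_0^1\min\{m,36\Gamma_s/u^2\}\,du\le12\sqrt{m\Gamma_s}.
\end{equation}

\emph{Step 4: moments.}
Let $W=\sum_{i\in S}\chi_{v_i}(\sigma)$ with $\sigma$ uniform. The event $\{W>12\sqrt{m\Gamma_s}\}$ has probability less than $\eu^{-s}$, since otherwise the uniform law on it would contradict \eqref{e:corr}. Changing all the signs in the first block shows that $W$ is symmetric. Since $\Gamma_{jk}\le j^D\Gamma_k$,
\[
\E|W|^k\le\big(12\sqrt{m\Gamma_k}\big)^k\Big\{1+2\sum_{j\ge1}(j+1)^{Dk/2}\eu^{-jk}\Big\}\le\big(C\sqrt{m\Gamma_k}\big)^k.
\]
Every term in the expansion of $\E W^k$ is nonnegative, so $k!\,E_k(S)\le\E W^k$. Together with $|W|\le m$, this gives
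\[
E_k(S)^{1/k}\lesssim\min\big\{m/k,\ \sqrt{m\rho}\,k^{D/2-1}\big\}+\sqrt{m\ell/k}
\le\rho^{1/D}m^{1-1/D}+\sqrt{m\ell/k}.
\]
The last step bounds the minimum by the geometric mean with weights $1-2/D$ and $2/D$.

Finally, apply Markov's inequality to \eqref{e:first}. Except with probability $\sum_k101^{-k}=0.01$, for all $k$ and $S$,
\[
E_k(S)^{1/k}\le101\eu\,NK^{-D/2}k^{D/2-1}.
\]
We may therefore replace $\sqrt{m\ell/k}$ by its minimum with $NK^{-D/2}k^{D/2-1}$. This minimum is at most $\sqrt{m\ell}$. It is also at most the geometric mean with weights $(D-2)/(D-1)$ and $1/(D-1)$, in which $k$ cancels.
\end{proof}

\subsection{The hard instance}

Put $a=16\eps$, and apply Assumption~\ref{a:par} with $\tanh(b/2)=a$. Then $K\asymp\eps^{-p}$. Let $P_X=Q_X$ be the equal mixture of the uniform laws on the \emph{corner} $[3/4,1]^d$ and on the \emph{grid} $(B_1\cup\dots\cup B_K)^D$. Its density is bounded. Let $\phi_P=\phi_0$. Under the null, $\phi_Q=\phi_0$. Under the alternative, $\phi_Q=\phi_\sigma$ with $\sigma$ uniform.

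Assumption~\ref{a:model} holds, because $\eta_P$ differs by a constant between the corner and the grid. Since $P_X=Q_X$, we have $U(\pi_P)=0$, and so $\eta^\circ=\eta_P$. On the part of the grid indexed by $v$, the signed label $y=2Y-1$ has mean $0$ under the null and mean $a\chi_v(\sigma)$ under $\sigma$. Thus $\Delta=0$ under the null, and $\Delta=a/4\ge\eps$ for every $\sigma$.

Moreover, $f^\circ=1$ on the support of $Q_X$, and
\[
\mathcal E_Q(f^\circ)=\frac a4\Big(1-\prod_{j=1}^D\frac1K\sum_{i=1}^K\sigma_{j,i}\Big).
\]
By Chebyshev's inequality, this is at least $a/8=2\eps$ except for a fraction $4/K$ of the arrays $\sigma$.

Suppose that a rule requests the grid labels in a set $S$. The factors that describe its choices are the same under every hypothesis. The likelihood ratio of the mixed alternative to the null is therefore
\begin{equation}\label{e:lr}
\mathcal L=\E_\sigma\prod_{i\in S}\{1+ay_i\chi_{v_i}(\sigma)\}
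=1+\sum_{k\ge1}a^k\sum_{\substack{T\subset S,\ |T|=k\\T\text{ an even cover}}}\ \prod_{i\in T}y_i .
\end{equation}
Under the null, the signs $y_i$ of the grid points are independent and uniform. We write $\E_0$ for expectation under the null.

\begin{proof}[Proof of Theorem~\ref{t:pass}]
Suppose that the first $m$ pool points are labelled. Then $S$ does not depend on the labels, and the monomials in \eqref{e:lr} are orthogonal. By \eqref{e:first},
\[
\E_0(\mathcal L-1)^2\le\sum_{k\ge1}(\eu a^2m/K)^k.
\]
If $m\le cm_\eps$, this is at most $0.01$. The two error probabilities then sum to at least $0.95$. Taking $m=n_Q$ proves the claim about $n_Q$.

For the claim about $n_P$, keep $\phi_Q=\phi_0$, and let $\phi_P$ be $\phi_0$ under the null and $\phi_\sigma$ under the alternative. Assumption~\ref{a:model} still holds. Again $\eta^\circ=\eta_P$, and $\Delta=a/4$ under the alternative. The target data now have the same law under both hypotheses. The same calculation applies to the $n_P$ source points.
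\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
For fixed $\sigma$, each requested label adds $O(a^2)$ to the Kullback--Leibler divergence between the two laws of the observations. By Pinsker's inequality, a valid test needs $c\eps^{-2}$ labels. This proves the theorem when $n_Q\ge\eps^{-2-pD}$.

Assume now that $N:=n_Q$ lies in $[m_\eps,\eps^{-2-pD}]$. Then $\Lambda=(m_\eps^D/N)^{1/(D-1)}$, and $\kappa,\ell\lesssim L$. Condition on the source sample, the pool, the labels of all corner points, and the randomness of the test. Their joint law is the same under every hypothesis. The test becomes a deterministic sequential rule that requests at most $m$ grid labels. Additional requests do not reduce the total variation distance, so we may assume that their number is fixed.

The cells of the grid points can be regarded as an initial segment of $N$ independent uniform cells. Work on the event of Lemma~\ref{l:covers}, and let $\Xi$ denote the right side of its bound. Apply Lemma~\ref{l:adapt} to the family of even covers of size $k$. By \eqref{e:lr},
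\begin{equation}\label{e:tv}
\E_0|\mathcal L-1|\le\sum_{k\ge1}(11\kappa a)^k\max_{|S|\le m}E_k(S)^{1/2}
\le\sum_{k\ge1}(121\kappa^2a^2\Xi)^{k/2}.
\end{equation}
If $\eps^2L^2\Xi$ is below a small constant, then \eqref{e:tv} is at most $1/9$. The type I error and the average type II error then sum to at least $0.98(1-1/18)>0.9$. Discarding the arrays with $\mathcal E_Q(f^\circ)<2\eps$ reduces this by at most $4/K$, so the test is not valid. It remains to bound $\eps^2L^2\Xi$.

Let $m\le c_1L^{-9}\Lambda$, where $c_1$ is small. Since $K\asymp\eps^{-p}$, we have $\eps^2\rho^{1/D}\Lambda^{1-1/D}\asymp1$. The first term of $\Xi$ therefore contributes
\[
\eps^2L^2\rho^{1/D}m^{1-1/D}\lesssim L^2(c_1L^{-9})^{1-1/D}\le c_1^{1/2}.
\]
If also $m\le c_1L^{-9}\eps^{-4}$, the second term contributes at most a constant times $\eps^2L^2(m\ell)^{1/2}\lesssim c_1^{1/2}$. This proves \eqref{e:low1}.

Suppose instead that \eqref{e:range} holds, and put $\omega=(D-2)/(2D-2)\ge1/4$. Substituting the values of $\Lambda$ and $K$ gives
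\[
\big\{\eps^2\Lambda^\omega(NK^{-D/2})^{1/(D-1)}\big\}^{D-1}
\asymp\eps^{D-2}(N/m_\eps)^{D/(2D-2)}\le1.
\]
The second term then contributes at most a constant times $L^2(c_1L^{-8})^\omega\le c_1^{1/4}$. Choosing $c_1$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Theorems~\ref{t:up} and~\ref{t:low} cover the last two cases. Suppose that $p\le4(1-1/D)$ and $\Lambda>\eps^{-4}$. Then $p>2$, so $D\ge3$, and
\[
n_Q/m_\eps<\eps^{-(p-2)(D-1)}\le\eps^{-2(D-1)(D-2)/D}.
\]
Thus \eqref{e:range} holds.
\end{proof}

\end{document}
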